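# The Least Number of Kernel Switches in Online Kernel Selection from a Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that selects its kernel from a reservoir of $B$ examples may change the kernel whenever the reservoir is updated. We ask how rarely this can happen, over all selection criteria and all data distributions. If some kernel is selected with probability $p\ge 1/2$, we prove that an update changes the selection with probability at least $2p(1-p^{1/B})$. The bound is exact for every $B$ and $p$, and we identify all equality cases for $B\ge3$. We then solve the problem with one buffer per class, where the sketched kernel alignment criterion itself attains the minimum. We also show that a median over $o(B)$ past buffers cannot lower the leading term, and we obtain the asymptotically sharp bound for large candidate sets. The main inequality solves the continuous form of the Kleitman–West edge-isoperimetric problem, and gives the exact isoperimetric profile of Poisson space.

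## 1 Introduction

Online kernel selection interleaves the choice of a kernel with the training of a hypothesis. Zhang and Liao [2018] proposed to choose the kernel by the incremental sketched kernel alignment (ISKA), computed on a buffer modeled on reservoir sampling [Vitter, 1985]. Their learner selects again after each of its $O(B\ln T)$ buffer updates, using the median of the latest criterion values. It keeps its weights when the kernel changes, so every switch contributes a degradation term to the regret analysis.

This raises the question of how many updates must produce a switch. A criterion that ignores the data never switches, so we fix the probability with which a kernel is selected and minimize over everything else.

The switching probability is a form of replace-one stability [Bousquet and Elisseeff, 2002]. The standard lower bound is the inequality of Efron and Stein [1981], which gives $2p(1-p)/B$. It is attained by a rule that reads a single slot of the buffer. A selection criterion, however, treats all slots alike.

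For such rules the question is the continuous form of the Kleitman–West problem, which asks for the smallest edge boundary of a family of $B$-element sets. Ahlswede and Katona [1978] solved the case $B=2$. For $B=3$, Ahlswede and Cai [1999] disproved Kleitman's conjectured solution of the discrete problem. Das *et al.* [2016] solved it for small families. Harper [1991] proposed a variational solution of the continuous problem and later restated it as a conjecture [Harper, 2004]; see the account of Rashtchian and Raynaud [2022]. We know of no earlier complete solution for $B\ge3$. On Poisson space, which corresponds to $B=\infty$, Houdré and Privault [2008] bounded the isoperimetric constants, and the entropy inequality of Wu [2000] covers decreasing events.

In this paper, we determine the minimum for every budget. The optimal rule keeps a default kernel unless the buffer contains an example from a fixed exceptional set. The proof is an induction on the slots, in the tradition of Bobkov [1997a]. Its new ingredients are to play two lower bounds for the same quantity against each other, and a moment inequality showing that they cannot both be small. Table 1 summarizes the results.

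| Setting | Efron–Stein | This paper |
|---|---|---|
| One kernel has probability $p\ge\frac12$ | $2p(1-p)$ | $2Bp(1-p^{1/B})$, exact |
| The same, remembering $o(B)$ past buffers | – | $2p\ln(1/p)$, exact as $B\to\infty$ |
| Selection probabilities $\boldsymbol p$ over $N$ kernels | $1-\lVert\boldsymbol p\rVert^2$ | $2(1-\lVert\boldsymbol p\rVert)$, sharp as $B,N\to\infty$ |

Table 1: Lower bounds on $B$ times the switching probability.

## 2 Notations and Preliminary

Let the labeled examples be drawn independently from a distribution $\mathcal D$ on a space $\mathcal Z$. The first $B$ examples fill the buffer $\mathcal V\in\mathcal Z^B$. At round $t>B$, with probability $B/t$, the new example overwrites a uniformly random slot. We call this an *update*. The buffer has law $\mathcal D^B$ at every round. We study this plain reservoir, and do not model the data-dependent insertion and deletion tests that Zhang and Liao [2018] add to it.

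Given $N$ candidate kernels, a *selection rule* is a measurable map $S:\mathcal Z^B\to[N]$ that is *symmetric*, i.e., invariant under permutations of the slots. Maximizing ISKA, or minimizing the leave-one-out error, with a fixed way of breaking ties, is such a rule. Let $\mathcal V^{(j)}$ be $\mathcal V$ with $j$ slots resampled. The *switching probability* is
$$\varepsilon(S)=\Pr[S(\mathcal V)\ne S(\mathcal V^{(1)})].$$
With $H_n=\sum_{i\le n}1/i$, the expected number of switches in $T$ rounds is exactly
$$B\,\varepsilon(S)\,(H_T-H_B).\tag{1}$$

For a symmetric event $A\subseteq\mathcal Z^B$, define
$$\partial_j(A)=\Pr[\mathcal V\in A,\ \mathcal V^{(j)}\notin A],\qquad \partial=\partial_1 .$$
The two buffers are exchangeable, so $\partial_j(A)=\partial_j(A^c)$. If $A$ is the event that $S$ lies in a given set of candidates, then $\varepsilon(S)\ge2\partial(A)$.

A prime on a random variable denotes an independent copy, and $\|\cdot\|$ is the Euclidean norm.

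## 3 Trigger Rules and the Switching Profile

In this section, we define the rule that will turn out to be optimal. Fix a set $C\subseteq\mathcal Z$ of ordinary examples. The *trigger rule* selects a default kernel if $\mathcal V\in C^B$, and a second kernel otherwise. If the default has probability $p$, then $\mathcal D(C)=p^{1/B}$ and
$$\partial(C^B)=u_B(p):=p\,(1-p^{1/B}).$$
We define the *switching profile* $U_B$ and a constant $\theta_B$ by
$$U_B(p)=u_B(\max\{p,1-p\}),\qquad \theta_B=1-2^{-1/B}.$$

**Lemma 1.** *The following hold for every $B\ge1$.*

*(a) $U_B(p)=\min\{u_B(p),u_B(1-p)\}$, and $U_B(p)<u_B(p)$ if $B\ge2$ and $0<p<1/2$. The function $U_B$ is concave and $(1/B)$-Lipschitz.*

*(b) $U_B(p)\le2\theta_B\,p(1-p)$.*

*(c) On $(0,1/2]$ we have $U_B(p)/p=1/B-\sum_{n\ge1}c_np^n$ with all $c_n\ge0$.*

*Proof.* Put $a=1/B$. The function $u_B(p)-u_B(1-p)$ vanishes at $0$ and $1/2$. Between these points its second derivative is $-a(1+a)[p^{a-1}-(1-p)^{a-1}]$, which is nonpositive, and negative if $B\ge2$. This gives the first two claims of (a). Hence $U_B$ is a minimum of concave functions, and its slopes at the endpoints are $\pm a$.

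For (b), the chord slope $(1-p^a)/(1-p)$ is nonincreasing and equals $2\theta_B$ at $p=1/2$. For (c), expand $(1-p)-(1-p)^{1+a}$ by the binomial series. □

The profile has two branches. We bound both by one expression, using the strictly increasing function
$$w_\beta(x)=\max\left\{x,\ \tfrac12-\beta\left(\tfrac12-x\right)\right\},\qquad 0<\beta\le1 .$$

**Lemma 2.** *Let $\beta=1$ if $B=2$, and $\beta=2\theta_B$ if $B\ge3$. Then for $x\in[0,1]$,*
$$U_{B-1}(x)\ge x\left(1-w_\beta(x)^{1/(B-1)}\right).$$

*Proof.* There is equality if $B=2$ or $x\ge1/2$. Otherwise put $a=1/(B-1)$. On $[0,1/2]$, the function $U_{B-1}(x)/x$ is concave by Lemma 1(c), and $1-w_\beta(x)^a$ is convex. They agree at $1/2$. It remains to compare them at $0$, that is, to check
$$2^{-1/B}-\tfrac12\ge(1-a)^{1/a}.$$
For $B=3$ this reads $0.293\ldots\ge1/4$, and for $B=4$ it reads $0.340\ldots\ge8/27$. For $B\ge5$ the left side exceeds $0.37$, while the right side is below $1/e<0.368$. □

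## 4 Optimal Selection Rules

In this section, we prove the moment inequality and deduce that trigger rules are optimal.

### 4.1 A Moment Inequality

**Lemma 3.** *Suppose that either $0<\beta=2\theta\le1/2$, or $\beta=1$ and $\theta=3/10$. Let $P\in[0,1]$ be a random variable with mean $p\in(0,1)$ and*
$$\tfrac12\,\mathbb E|P-P'|\le2\theta\,p(1-p).\tag{2}$$
*Then at least one of $Q=P$ and $Q=1-P$ satisfies*
$$\mathbb E[Q\,w_\beta(Q)]\cdot\mathbb E\min\{Q,Q'\}\le(\mathbb EQ)^3.\tag{3}$$

*Proof.* Write $2P=1+X-Y$ with $X=(2P-1)_+$ and $Y=(1-2P)_+$. Put
$$x=\mathbb EX,\quad y=\mathbb EY,\quad d_X=\mathbb E[X(1-X)],\quad d_Y=\mathbb E[Y(1-Y)],$$
$$\sigma=\Pr[X>0],\quad\tau=1-\sigma,\quad r=x+y,\quad c=\beta(1-r).$$
Then $x\le\sigma$, $y\le\tau$ and $r\le1$.

*Step 1: a sufficient condition.* We show that (3) holds for $Q=P$ whenever
$$(\tau-c)\,d_Y\le(\tau-y)\,d_X.\tag{4}$$
Let $s=1-y>0$ and $m=2p=s+x$. Since $2w_\beta(P)=1+X-\beta Y$ and $XY=0$,
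$$F:=4\,\mathbb E[Pw_\beta(P)]=s+3x-d_X-\beta d_Y .$$
By the Cauchy–Schwarz inequality on the event $\{X>0\}$,
$$\int_0^1(\Pr[X>v]-x)^2\,dv\le\sigma\,\mathbb E\int_0^1(\mathbf 1_{X>v}-X)^2\,dv=\sigma d_X .$$
The same holds for $Y$ with $\tau$ in place of $\sigma$. Therefore
$$M:=2\,\mathbb E\min\{P,P'\}=\int_0^1\!\left((1-\Pr[Y>v])^2+\Pr[X>v]^2\right)dv\le s^2+x^2+\tau d_Y+\sigma d_X .$$
Combining the expressions for $F$ and $M$ gives
$$s^2F+mM-2sm^2\le-x^2(s-x)+(m\sigma-s^2)\,d_X+(m\tau-\beta s^2)\,d_Y .$$

We have $s-x=(\tau-y)+(\sigma-x)$ and $m\sigma-s^2=x\sigma-s(\tau-y)$. Also $\sigma d_X\le x(\sigma-x)$, because $\sigma\,\mathbb EX^2\ge x^2$. So the first two terms on the right add up to at most
$$-(\tau-y)(x^2+s\,d_X)\le-m(\tau-y)\,d_X,$$
where we used $d_X\le x$. In the third term, $s^2\ge s^2-x^2=m(1-r)$. Hence
$$s^2F+mM-2sm^2\le m\left[(\tau-c)\,d_Y-(\tau-y)\,d_X\right].$$
Under (4), the arithmetic–geometric mean inequality gives $s^2F\cdot mM\le s^2m^4$. Thus $FM\le m^3$, which is (3).

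This argument used only $\Pr[X>0]\le\sigma$, $\Pr[Y>0]\le\tau$ and $\sigma+\tau=1$. Exchanging $X$ and $Y$ shows that (3) holds for $Q=1-P$ whenever
$$(\sigma-c)\,d_X\le(\sigma-x)\,d_Y.\tag{5}$$

*Step 2: one of the conditions holds.* Suppose (4) and (5) both fail. Then $d_X,d_Y>0$ and $\sigma,\tau>c$. Multiplying the two reversed inequalities gives $(\tau-c)(\sigma-c)>(\tau-y)(\sigma-x)$, that is,
$$c(1-c)<h:=\sigma y+\tau x-xy.\tag{6}$$
Counting only the pairs with $P>1/2\ge P'$, and using (2), we get
$$\sigma y+\tau x\le\mathbb E(2P-2P')_+\le4\theta p(1-p)=\theta(1-r^2+4xy).$$
Consequently
$$h\le\theta(1-r^2)+(4\theta-1)xy.\tag{7}$$

If $\beta=2\theta\le1/2$, then (7) gives $h\le\theta(1-r^2)$. But $c=2\theta(1-r)$ and $1-c\ge(1+r)/2$, so $c(1-c)\ge\theta(1-r^2)$. This contradicts (6).

If $\beta=1$ and $\theta=3/10$, then $c=1-r<\min\{\sigma,\tau\}$, so $r>1/2$. For $r\le3/5$, use $xy\le r^2/4$ in (7) to obtain $h\le0.3-r^2/4<0.24\le r(1-r)$. For $r\ge3/5$, use $xy\le h$ in (7) to obtain $h\le\frac38(1-r^2)\le r(1-r)$. Both contradict (6). □

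### 4.2 The Exact Minimum

**Theorem 1.** *For every $B\ge1$, every distribution $\mathcal D$ and every symmetric event $A\subseteq\mathcal Z^B$ of probability $p$,*
$$\partial(A)\ge U_B(p).$$
*For $B\ge3$ and $0<p<1$, equality holds if and only if $A$ or its complement agrees, up to a null set, with a set $C^B$ of probability at least $1/2$.*

*Proof.* We use induction on $B$. For $B=1$, both sides equal $p(1-p)$. Let $B\ge2$ and $0<p<1$. We assume $\partial(A)\le U_B(p)$ and show that equality holds.

Let $P$ be the conditional probability of $A$ given the first slot. By symmetry, we may compute $\partial(A)$ by resampling any one slot. Resampling the first slot gives
$$\partial(A)\ge\tfrac12\,\mathbb E|P-P'|,\tag{8}$$
since the symmetric difference of two events has probability at least the difference of their probabilities. Resampling the second slot, and applying the induction hypothesis to each section of $A$, gives
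$$\partial(A)\ge\mathbb E\,U_{B-1}(P).\tag{9}$$

Take $\beta$ from Lemma 2. We have $\theta_2<3/10$, and $\theta_B<1/4$ for $B\ge3$. So (8) and Lemma 1(b) verify the hypothesis of Lemma 3. After replacing $A$ by its complement if necessary, (3) holds for $Q=P$. By (8),
$$\mu:=\mathbb E\min\{P,P'\}=p-\tfrac12\mathbb E|P-P'|\ge p-u_B(p)=p^{1+1/B}.$$

Put $a=1/(B-1)$. We apply, in order, (9) with Lemma 2, Jensen's inequality under the density $P/p$, inequality (3), and the bound on $\mu$:
$$
\begin{aligned}
\partial(A)&\ge p-\mathbb E[P\,w_\beta(P)^a]\ \ge\ p-p\left(\frac{\mathbb E[Pw_\beta(P)]}{p}\right)^{a}\\
&\ge p-p\left(\frac{p^2}{\mu}\right)^{a}\ \ge\ p-p^{1+1/B}\ \ge\ U_B(p).
\end{aligned}\tag{10}
$$
This proves the inequality.

If $\partial(A)=U_B(p)$, every step of (10) is an equality. Thus $p\ge1/2$ and $\mu=p^{1+1/B}$. For $B\ge3$, equality in Jensen's inequality forces $P$ to take a single nonzero value almost surely. Let $C$ be the set of examples on which $P>0$. Then $\mu=p\,\mathcal D(C)$, so $\mathcal D(C)^B=p$. Almost every point of $A$ has its first slot in $C$, and by symmetry all its slots. So $A$ is contained in $C^B$ up to a null set, and the two have the same probability. The converse was computed in Section 3. □

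**Remark 1.** By (1), a rule that selects some kernel with probability $p\ge1/2$ makes at least
$$2Bp(1-p^{1/B})(H_T-H_B)$$
switches in expectation. The trigger rule attains this for every atomless $\mathcal D$. The coefficient of $\ln T$ increases with the budget, from $2p(1-p)$ to $2p\ln(1/p)$. At $p=1/2$ it is $0.5$, $0.586$, $0.619$ and $0.670$ for $B=1,2,3,10$, with limit $\ln2$.

## 5 Theoretical Analysis of Online Kernel Selection

In this section, we treat in turn three features of the ISKA approach: one buffer per class, the median over past values, and a large candidate set.

### 5.1 One Buffer per Class

Let $\mathcal V^+$ and $\mathcal V^-$ be independent buffers of size $b$, drawn from the two class distributions. An update concerns the positive buffer with probability $\pi$ and the negative buffer otherwise. A rule is now required to be symmetric only within each buffer.

**Theorem 2.** *Among all class distributions and all rules that select a given kernel with probability $p$, the least switching probability is*
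$$2\min\{\pi,1-\pi\}\,U_b(p).$$
*It is attained by ISKA with two Gaussian candidates.*

*Proof.* Let $A$ be the event that the kernel is selected, and let $\partial^\pm(A)$ correspond to an update of $\mathcal V^\pm$. Write $U=U_b$. For the lower bound, it suffices to show $\partial^+(A)+\partial^-(A)\ge U(p)$.

Let $P=\Pr[A\mid\mathcal V^+]$. Theorem 1 gives $\partial^-(A)\ge\mathbb EU(P)$. As in (8), $\partial^+(A)$ is at least half the mean absolute change of $P$ under an update, which equals $\int_0^1\partial(\{P>v\})\,dv$. Applying Theorem 1 again,
$$\partial^+(A)+\partial^-(A)\ge\Psi(P):=\mathbb EU(P)+\int_0^1U(\Pr[P>v])\,dv .$$

We show $\Psi(P)\ge U(\mathbb EP)$ by reducing it to a subadditivity condition of the kind used by Bobkov [1997b]. By approximation, let $P$ take finitely many values. Then $P=\sum_i\lambda_i\mathbf 1_{E_i}$ for nested events $E_i$, possibly empty, and a probability vector $\lambda$. The quantity $\Psi=\mathbb EU(P)+\sum_i\lambda_iU(\Pr[E_i])$ is concave in $\lambda$. At fixed mean, it is therefore minimized with at most two nonzero $\lambda_i$, so that $P$ takes values in a set $\{0,m,1\}$.

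The quantity $\Psi$ is also concave in the law of $P$. At fixed mean, we may therefore keep at most two of these three values. Using the symmetry $P\mapsto1-P$, we may assume that $P=m$ with probability $z$ and $P=0$ otherwise, with $m,z>0$. With $\chi(v)=U(v)/v$, the claim becomes
$$\chi(mz)\le\chi(m)+\chi(z).$$
By Lemma 1(c), $\chi(mz)-\chi(m)$ is nondecreasing in $m$ on $(0,1/2]$. So we may assume $m\ge1/2$, and likewise $z\ge1/2$. Then
$$\chi(mz)\le1-(mz)^{1/b}\le(1-m^{1/b})+(1-z^{1/b})=\chi(m)+\chi(z).$$

For attainment, take $p\ge1/2$ without loss of generality. Let the more frequent class be concentrated at $\boldsymbol 0$. Let the other class equal $\boldsymbol 0$ with probability $p^{1/b}$, and $\boldsymbol x_0\ne\boldsymbol 0$ otherwise. If the buffers hold $n$ copies of $\boldsymbol x_0$, the ISKA criterion is
$$\Big\|\frac1b\sum_{\boldsymbol x\in\mathcal V^+}\kappa(\cdot,\boldsymbol x)-\frac1b\sum_{\boldsymbol x\in\mathcal V^-}\kappa(\cdot,\boldsymbol x)\Big\|_{\mathcal H_\kappa}^2=\frac{2n^2}{b^2}\left(1-\kappa(\boldsymbol 0,\boldsymbol x_0)\right).$$
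With ties going to the wider kernel, that kernel is selected exactly when $n=0$. This is a trigger rule on the less frequently updated buffer. □

### 5.2 The Median over Past Buffers

We return to a single buffer, and write $\mathcal V_n$ for the stationary sequence of buffers indexed by updates. A *rule with memory $L$* selects $S_n=f(\mathcal V_{n-L},\dots,\mathcal V_n)$, where $f$ is symmetric in each argument. Selecting by the median of the last $q$ computed criterion values has memory $q-1$.

We first extend Theorem 1 to several replacements.

**Lemma 4.** *Let $A$ be a symmetric event of probability $p$. Then $j\mapsto\partial_j(A)$ is nondecreasing and concave. For $1\le j\le B$ and $k=\lfloor B/j\rfloor$,*
$$\partial_j(A)\ge\frac{k}{k+2}\,U_k(p).$$
*If $j$ divides $B$, then $\partial_j(A)\ge U_k(p)$, with equality for $A=C^B$ and $p\ge1/2$.*

*Proof.* Let $W_\ell\ge0$ be the total variance of the terms of order $\ell$ in the orthogonal decomposition of $\mathbf 1_A$ over subsets of slots [Efron and Stein, 1981]. By symmetry,
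$$\partial_j(A)=\sum_{\ell=1}^BW_\ell\left(1-\tbinom{B-j}{\ell}\big/\tbinom B\ell\right),$$
which is nondecreasing and concave in $j$.

Group $kj$ slots into $k$ blocks of size $j$, and regard each block as one example. Let $P$ be the conditional probability of $A$ given the remaining $i<j$ slots. Theorem 1 and Lemma 1(a) give
$$\partial_j(A)\ge\mathbb EU_k(P)\ge U_k(p)-\mathbb E|P-p|/k .$$
If $i=0$, the last term vanishes. In general, $\mathbb E|P-p|\le\mathbb E|P-P'|\le2\partial_i(A)\le2\partial_j(A)$. Finally, $\partial_j(C^B)=p(1-p^{j/B})$. □

**Theorem 3.** *Let $1\le L\le B$. If a rule with memory $L$ selects some kernel with probability $p\ge1/2$, then*
$$B\Pr[S_0\ne S_1]\ge2p\ln(1/p)\left(1-10\sqrt{L/B}\right).$$

*Proof.* Merging the other candidates, we may take $S_n\in\{0,1\}$ with mean $p$. Put $\varepsilon=\Pr[S_0\ne S_1]$.

The unordered buffers form a Markov chain, so $S_0$ and $S_L$ are conditionally independent given the unordered buffer $\mathcal V_0$. Let $g=\Pr[S_0=1\mid\mathcal V_0]$ and $A=\{g\ge1/2\}$, a symmetric event. Then
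$$\Pr[S_0\ne\mathbf 1_A(\mathcal V_0)]=\mathbb E\min\{g,1-g\}\le\Pr[S_0\ne S_L]\le L\varepsilon .$$
In particular, $|\Pr[A]-p|\le L\varepsilon$.

Take $n=\lceil\sqrt{LB}\rceil\le B$ and $k=\lfloor B/n\rfloor$. Let $J\le n$ be the number of distinct slots overwritten in $n$ updates, so that $\mathbb EJ\ge n(1-n/(2B))$. The triangle inequality and the concavity in Lemma 4 give
$$(n+2L)\varepsilon\ge\Pr[\mathbf 1_A(\mathcal V_0)\ne\mathbf 1_A(\mathcal V_n)]=2\,\mathbb E\,\partial_J(A)\ge2\left(1-\frac n{2B}\right)\partial_n(A).$$
By Lemmas 4 and 1(a), $\partial_n(A)\ge(kU_k(p)-L\varepsilon)/(k+2)$. Hence
$$(k+2)(n+3L)\,\varepsilon\ge2\left(1-\frac n{2B}\right)kU_k(p).$$

Since $k\ge B/(2n)$ and $\ln(1/p)\le1$, we have $kU_k(p)\ge p\ln(1/p)(1-n/B)$. Also $(k+2)(n+3L)\le B(1+2n/B)(1+3L/n)$. Therefore
$$B\varepsilon\ge2p\ln(1/p)\left(1-\frac{7n}{2B}-\frac{3L}n\right).$$
The claim follows from $\sqrt{LB}\le n\le2\sqrt{LB}$. □

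**Remark 2.** Consider the rule that keeps the default exactly when all $B+L$ examples in the last $L+1$ buffers lie in $C$. Its switching probability is $2U_{B+L}(p)$. So memory lowers the optimal rate by a constant factor if and only if it is at least of order $B$.

### 5.3 Many Candidate Kernels

Let $\boldsymbol p=(\Pr[S=i])_{i\in[N]}$. Then $\|\boldsymbol p\|^2$ is the probability that two independent runs select the same kernel, the quantity studied in replicable learning [Impagliazzo *et al.*, 2022]. We bound the switching probability in terms of it.

**Lemma 5.** *Let $\boldsymbol u,\boldsymbol v$ be nonnegative vectors with equal coordinate sums and $\|\boldsymbol u\|\le\|\boldsymbol v\|$. With $D=\frac12\|\boldsymbol u-\boldsymbol v\|_1$,*
$$\|\boldsymbol v\|-\|\boldsymbol u\|\le D,\qquad\|\boldsymbol u\|\|\boldsymbol v\|-\langle\boldsymbol u,\boldsymbol v\rangle\le D\|\boldsymbol u\|.$$

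*Proof.* Write $u,v$ for the two norms. Let $\boldsymbol a=(\boldsymbol u-\boldsymbol v)_+$ and $\boldsymbol b=(\boldsymbol v-\boldsymbol u)_+$, so that $\|\boldsymbol a\|\le\min\{u,D\}$ and $\|\boldsymbol b\|\le D$. The first claim follows from $\boldsymbol v\le\boldsymbol u+\boldsymbol b$. The second is immediate if $D\ge v$. Otherwise use
$$2(uv-\langle\boldsymbol u,\boldsymbol v\rangle)=\|\boldsymbol a\|^2+\|\boldsymbol b\|^2-(v-u)^2 .$$
If $D\le u$, this is at most $2D^2\le2Du$. If $u\le D\le v$, it is at most $u^2+D^2-(D-u)^2=2Du$. □

**Theorem 4.** *Every selection rule satisfies*
$$B\,\varepsilon(S)\ge2(1-\|\boldsymbol p\|)-8\sqrt{H_B/B}.$$
*Conversely, for atomless $\mathcal D$, every $\rho\in[0,1]$ and every $N\ge2$, some rule has $\rho\le\|\boldsymbol p\|\le\rho+(N-1)^{-1/2}$ and $B\,\varepsilon(S)\le2(1-\rho)$.*

*Proof.* Fix $\delta>0$, and append a coordinate equal to $\delta$ to every probability vector. Let $r$ be the norm of the extended $\boldsymbol p$, and let $\varepsilon=\varepsilon(S)$. We prove by induction that
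$$r\ge1-\gamma_B\,\varepsilon,\qquad\gamma_B=B/2+2H_B/\delta.\tag{11}$$
We may assume $\varepsilon\le2/B$.

Let $\boldsymbol P$ be the extended conditional law of $S$ given the first slot, and let $R=\|\boldsymbol P\|$. As in (9), $\mathbb ER\ge1-\gamma_{B-1}\varepsilon$. For $B=1$ this holds with $\gamma_0=0$, because $R\ge1$.

Put $D=\frac12\|\boldsymbol P-\boldsymbol P'\|_1$ and $\Delta=\frac12\|\boldsymbol P-\mathbb E\boldsymbol P\|_1$. As in (8), $\mathbb E\Delta\le\mathbb ED\le\varepsilon$. Lemma 5 gives $R\le r+\Delta$. Since $D\le\Delta+\Delta'$, it also gives
$$(\mathbb ER)^2-r^2=\mathbb E[RR'-\langle\boldsymbol P,\boldsymbol P'\rangle]\le\mathbb E[D\min\{R,R'\}]\le r\varepsilon+2\,\mathbb E[\Delta\Delta']\le r\varepsilon+2\varepsilon^2 .$$
Thus
$$\mathbb ER\le r+\frac\varepsilon2+\frac{\varepsilon^2}{r}\le r+\varepsilon\left(\frac12+\frac2{B\delta}\right),$$
which proves (11). The first claim is trivial if $\varepsilon>2/B$. Otherwise it follows from (11), the bound $r\le\|\boldsymbol p\|+\delta$, and the choice $\delta=2\sqrt{H_B/B}$.

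For the converse we use min-wise hashing [Broder, 1997] with a default. Map each example to a key that is uniform on $[0,1]$. The $B$-th power of the largest key in the buffer is again uniform. Select the default if this number is at most $\rho$. Otherwise select according to which of $N-1$ equal subintervals of $(\rho,1]$ contains it. Then $\|\boldsymbol p\|^2=\rho^2+(1-\rho)^2/(N-1)$.

An update involves $B+1$ keys. A switch requires the largest of them to exceed $\rho^{1/B}$ and to belong to the entering or the leaving example. Hence
$$\varepsilon\le\frac{2(1-\rho^{1+1/B})}{B+1}\le\frac{2(1-\rho)}B .\qquad\square$$

## 6 Further Consequences

This section states what the results give outside kernel selection.

### 6.1 Real-Valued Statistics

**Corollary 1.** *Every integrable symmetric statistic $f$ with median $m$ satisfies*
$$\mathbb E|f(\mathcal V)-f(\mathcal V^{(1)})|\ge2(1-2^{-1/B})\,\mathbb E|f(\mathcal V)-m|,$$
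*and the constant is optimal for every $B$.*

*Proof.* The left side equals $2\int\partial(\{f>v\})\,dv$, and concavity gives $U_B(p)\ge\theta_B\min\{p,1-p\}$. Equality holds for the indicator of a set $C^B$ of probability $1/2$. □

### 6.2 The Kleitman–West Problem

The Johnson graph $J(n,B)$ has the $B$-subsets of $[n]$ as vertices. Two subsets are adjacent if they share $B-1$ elements.

**Corollary 2.** *For all $1\le B<n$, a family of density $p$ in $J(n,B)$ has at least*
$$B(n-B)\tbinom nB\,U_B(p)$$
*boundary edges. If the family of all $B$-subsets of $[m]$ has density at least $1/2$, then it and its complement meet this bound within a factor $n/(n-B)$.*

*Proof.* Let an example consist of a uniform priority in $[0,1]$ and an independent uniform ordering of $[n]$. In order of priority, each example in the buffer takes the first free element of its ordering. The set of taken elements is a symmetric function of the buffer.

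Adding an example only enlarges this set. Indeed, by induction along the priorities, the element that an example took before the addition is either already taken or is still its first free element. So the sets before and after an update are equal or adjacent.

Their joint law is invariant under permutations of $[n]$. Each set is therefore uniform, and when they differ they form a uniform directed edge. There are $B(n-B)\binom nB$ directed edges, so Theorem 1 gives the bound.

The $B$-subsets of $[m]$ have $B(n-m)\,p\binom nB$ boundary edges, and $p^{1/B}\le m/n$. This gives the second claim. □

### 6.3 Poisson Space

Let $\eta$ be a Poisson process with $\sigma$-finite intensity $\nu$. Let $\eta_\rho$ be obtained by keeping each point with probability $\rho$ and adding an independent Poisson process of intensity $(1-\rho)\nu$.

**Corollary 3.** *If $\Pr[\eta\in A]=p\ge1/2$, then*
$$\Pr[\eta\in A,\ \eta_\rho\in A]\le p^{2-\rho}\qquad\text{for }\rho=\tfrac12,\tfrac23,\tfrac34,\dots,$$
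$$\int\Pr[\mathbf 1_A(\eta+\delta_z)\ne\mathbf 1_A(\eta)]\,\nu(dz)\ge p\ln(1/p).$$
*Both are equalities when $A$ is the event that a set of intensity $\ln(1/p)$ contains no point.*

*Proof.* Write $\eta$ as the sum of $k$ independent processes of intensity $\nu/k$. Resampling one of them produces $\eta_\rho$ with $\rho=1-1/k$. The first claim is then Theorem 1.

For the second, let $W_\ell$ be the variance of the $\ell$-th chaos component of $\mathbf 1_A(\eta)$. We use two standard identities [Last, 2016]. The integral equals $\sum_\ell\ell W_\ell$, and the covariance of $\mathbf 1_A(\eta)$ and $\mathbf 1_A(\eta_\rho)$ equals $\sum_\ell\rho^\ell W_\ell$. Since $\ell\ge k(1-(1-1/k)^\ell)$, the integral is at least $k\Pr[\eta\in A,\eta_\rho\notin A]\ge kU_k(p)$. Let $k\to\infty$. The equality cases follow by direct computation. □

The first inequality is a Poisson counterpart, at these correlations, of the Gaussian noise stability theorem of Borell [1985]. The event that a region is empty takes the place of the half-space.

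## 7 Conclusion

We have determined how rarely a kernel selected from a reservoir can change, given the probability of selecting it. Trigger rules are optimal for every budget, with one buffer or with one buffer per class, and a median over $o(B)$ past buffers does not improve the leading term. Three questions are left open: the exact minimum when the probabilities of three or more candidates are all prescribed, the exact dependence on the memory $L$, and whether the first inequality of Corollary 3 holds for every $\rho\in[0,1]$.
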